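# Seeing what was not learned: on the feature visualizations of trained networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** What does a feature visualization show when nobody has tampered with the network? Geirhos et al. (2024) proved that the maximizer of a unit can be unrelated to its behavior. Their counterexamples are built by hand, and they asked whether such results survive once the learning algorithm is taken into account. We prove that they do, for output units in two standard models of training. First, consider networks with analytic activations, trained to near-optimality with weight decay. For a generic task, the test loss converges to its optimum while the visualization keeps returning to every image outside the data. Second, we determine the visualization of wide deep ReLU networks trained by SGD for time $d^\kappa$ in dimension $d$. Natural images see the components of the task up to degree $\lfloor\kappa\rfloor$. The visualization sees only the degree *nearest* to $\kappa$, which may not have been learned. In particular, a classifier of halfspaces can have accuracy tending to one while its visualization is the most extreme image of the wrong class. Finally, we find the sharp amount of optimization at which a visualization stops reflecting what was learned.

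## 1 Introduction

Feature visualization explains a unit by an image that maximizes its activation (Erhan et al., 2009; Olah et al., 2017). Geirhos et al. (2024) showed that the method can be deceived by inserting circuits that stay silent on natural input. They also proved that two networks can share their extrema and behave very differently.

These results leave a natural defense open. Real networks come from training, and training might avoid the bad examples. Geirhos et al. pose the incorporation of the learning algorithm as an open problem (their Appendix B, on moving beyond worst-case analyses).

One possible route is that weights orthogonal to the data never leave their random initialization (Melamed et al., 2023; Rabinovich and Weiss, 2026). That mechanism needs data confined to a subspace, and it weakens under small initialization or weight decay. The failures proved here occur for data that span the whole input space, and they are caused by learning itself. We ask three questions.

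1. **Generic perspective: Does more data make a visualization settle?** No. For every learner that fits realizable tasks with bounded weights, and for a generic task, *every* continuous function that agrees with the task on natural images is a limit of trained networks (Section 2). This involves no linearization of the network.
2. **Average-case perspective: What does a visualization show after SGD?** We determine the whole activation landscape of a wide deep ReLU network. It can be governed by a component that has no effect on natural images. Even when the network is linear on natural images, every decoder can be at chance (Section 3).
3. **Constructive perspective: How much optimization is safe?** With a perfect natural-image prior there is a sharp threshold on the size of the search. Below it the visualization shows a learned component, and above it an unlearned one (Section 4).

Appendix A discusses earlier work, Appendix B contains the proofs, and Appendix C lists limitations.

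## 2 Generic perspective: Does more data make a visualization settle?

**Notation and definitions.** Let $I=[0,1]^d$. Natural images come from a distribution $P$ on $I$ whose support $M$ has positive volume, however small. The case of interest is $M\ne I$.

In this section a *network* $f_\theta$ is fully connected, with biases, $q$ linear output units, and a fixed number $L\ge1$ of hidden layers of arbitrary widths. The activation $\sigma$ is real analytic on $\mathbb R$, Lipschitz and not a polynomial, and $\sigma(0)=0$. GELU, SiLU and tanh all qualify. We write $\|\theta\|$ for the Euclidean norm of all parameters.

Fix a smoothness $s\in\{0,1,\dots,\infty\}$. A *task* is a vector of logits $\tau\in C^s(I;\mathbb R^q)$. Given $x\sim P$, the labels $y_1,\dots,y_q\in\{0,1\}$ are independent with means $1/(1+e^{-\tau_i(x)})$. A *learner* is any measurable, possibly randomized, rule that maps $n$ independent examples to a network $f_n=f_{\theta_n}$.

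We call a learner **sound** if, whenever $\tau$ agrees with some network on $M$,

$$\|f_n-\tau\|_{L^2(P)}\to0\ \text{ in probability}\qquad\text{and}\qquad\|\theta_n\|=O_{\mathbb P}(1).$$

Training with weight decay is sound.

**Proposition 1.** *Let all hidden widths tend to infinity with $n$. Let $J_n(\theta)$ be the average cross-entropy on the sample plus $\omega_n\|\theta\|^2$, where $\omega_n\to0$ and $\omega_n\ge n^{-1/((d+2)(L+3))}$. Every learner that achieves $J_n(\theta_n)\le\inf J_n+\omega_n$ with probability tending to one is sound. On every task, its test loss converges in probability to the Bayes loss.*

**Theorem 1.** *For every sound learner there is a dense $G_\delta$ set of tasks $\tau\in C^s(I;\mathbb R^q)$ for which the following holds almost surely. For every continuous $F:\mathbb R^d\to\mathbb R^q$ with $F=\tau$ on $M$, some subsequence of $(f_n)$ converges to $F$ uniformly on $I$.*

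*If $F$ is $C^1$ outside $M$, the subsequence can be chosen so that the input gradients also converge, uniformly on compact subsets of $I\setminus M$.*

Choose any images $v_1,\dots,v_q$ outside $M$, and choose $F$ whose $i$-th coordinate has its unique maximum at $v_i$. Along a subsequence, the network becomes uniformly correct on natural images while every output unit $i$ displays $v_i$. The same task and the same data stream do this for all choices of images.

In the same way, take $q=1$ and the summary $\Phi(f)=(x_{\min},x_{\max},f_{\min},f_{\max})$ of Geirhos et al. The sequence $\Phi(f_n)$ accumulates at every $(v,v',a,b)$ with distinct $v,v'\in I\setminus M$, $a<\min_M\tau$ and $b>\max_M\tau$.

The second part of the theorem covers local optimization. Any finite run of gradient ascent on $F$ that avoids $M$ is reproduced, in the limit, on the trained networks.

**For a generic task, even an infinitely smooth one, training leaves every continuous extension of the task possible.**

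## 3 Average-case perspective: What does a visualization show after SGD?

Theorem 1 gives no sample sizes and names no task. We now obtain both, for plain SGD.

**Notation and definitions.** Images lie on the sphere $\mathbb S$ of radius $\sqrt d$ in $\mathbb R^d$, and natural images follow the uniform law $\mu$. Visualizations are optimized over the same sphere, so they never leave the support of the data. Labels satisfy $|y|\le1$ and

$$\mathbb E[y\mid x]=g(U^\top x).$$

Here $U\in\mathbb R^{d\times r}$ has orthonormal columns and $g:\mathbb R^r\to[-1,1]$ is any measurable function.

Write $g=\sum_k g_k$ for the Hermite expansion under $N(0,I_r)$, with $g_k$ the component of degree $k$. Let $H_k$ be the homogeneous part of degree $k$ of the polynomial $g_k$. The *admissible degrees* are the positive odd integers if $g$ is odd, and all nonnegative integers otherwise.

The network has $L\ge2$ hidden layers of width $m$:

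$$h^0=x/\sqrt d,\qquad z^l=W^lh^{l-1},\qquad h^l=\sqrt{2/m}\,\mathrm{ReLU}(z^l),\qquad \psi_\theta(x)=W^{L+1}h^L .$$

The initial weights $\theta_0$ are independent standard Gaussians. The output is $f_\theta=\psi_\theta-\psi_{\theta_0}$, so the initial function is zero. All layers are trained by SGD on the square loss, with a fresh example at each step:

$$\theta_t=\theta_{t-1}+\eta\,\big(y_t-f_{\theta_{t-1}}(x_t)\big)\,\nabla_\theta\psi_{\theta_{t-1}}(x_t).$$

Fix $L,r,g$, any $\beta>0$ and any $\kappa>1$. Set

$$\eta=d^{-\beta},\qquad n=\lfloor d^{\kappa+\beta}\rfloor,\qquad m\ge d^{50\kappa},\qquad f=f_{\theta_n}.$$

The training time is $\eta n\sim d^\kappa$, so different values of $\kappa$ are checkpoints of one run of a sufficiently wide network. This is the lazy regime (Jacot et al., 2018; Chizat et al., 2019). All limits are in probability as $d\to\infty$.

### 3.1 Main theoretical results

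**Theorem 2 (nearest-degree law).**

*(a) If $\kappa$ is not an integer, then $\|f-p_\kappa(U^\top\cdot)\|_{L^2(\mu)}\to0$, where $p_\kappa=\sum_{k<\kappa}g_k$.*

*(b) Suppose there is a unique admissible degree $\ell$ nearest to $\kappa$. Then there are deterministic $c_d\asymp d^{(\kappa-|\kappa-\ell|)/2}$ such that*

$$\sup_{x\in\mathbb S}\Big|\frac{f(x)}{c_d}-H_\ell\Big(\frac{U^\top x}{\sqrt d}\Big)\Big|\to0 .$$

Part (a) is an SGD version of the known polynomial staircase (Ghorbani et al., 2021; Ghosh et al., 2022). Part (b) is the new statement. It implies that $U^\top x_{\max}/\sqrt d$ approaches the maximizers of $H_\ell$ on the unit ball, and likewise for minimizers.

Thus behavior rounds $\kappa$ down, while visualization rounds it to the nearest degree. When $\ell>\kappa$ and $H_\ell\ne0$, the component that controls the landscape is silent on natural images. **SGD builds by itself the kind of silent component that Geirhos et al. inserted by hand.**

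**Table 1: Theory overview.** The last two columns concern the halfspace $y=\operatorname{sign}\langle u,x\rangle$.

| Range of $\kappa$ | Degrees learned | Degree shown ($g$ not odd) | Halfspace: behavior | Halfspace: $x_{\max}/\sqrt d$ |
|---|---|---|---|---|
| $(1,\,1.5)$ | $\le1$ | 1 | linear | $u$ |
| $(1.5,\,2)$ | $\le1$ | **2, not learned** | linear | $u$ |
| $(2,\,2.5)$ | $\le2$ | 2 | linear | $-u$ |
| $(2.5,\,3)$ | $\le2$ | **3, not learned** | linear | $-u$ |
| $(3,\,3.5)$ | $\le3$ | 3 | cubic | $-u$ |
| $(3.5,\,4)$ | $\le3$ | **4, not learned** | cubic | $-u$ |
| $(4,\,4.5)$ | $\le4$ | 4 | cubic | $u$ |

The simplest classification problem already gives the worst possible outcome.

**Corollary 1 (the wrong class).** *Let $y=\operatorname{sign}\langle u,x\rangle$ with $\|u\|=1$. If $2j<\kappa<2j+2$ for an integer $j\ge0$, then*

$$\big\|x_{\max}/\sqrt d-(-1)^ju\big\|\to0 .$$

*For $2<\kappa<3$ the test accuracy tends to one. Yet the maximizer approaches the most extreme negative example, and the minimizer approaches the most extreme positive example.*

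Such reversals happen for every task.

**Corollary 2 (no visualization lasts).** *Let $\xi$ be a unit vector with $H_\ell(\xi)>0$ for some $\ell\ge1$, and let $x=\sqrt d\,U\xi$. There are infinitely many integers $\kappa$ for which $f(x)\to+\infty$, and infinitely many for which $f(x)\to-\infty$.*

The next result is an average-case counterpart of the impossibility theorems of Geirhos et al. A *decoder* is any measurable rule that predicts $\operatorname{sign}f(x)$ from $\Phi(f)$ and a fresh image $x\sim\mu$. It may know $g$ and the training procedure, but not $U$. Ties among extremizers are broken by an independent, uniformly random linear functional.

**Corollary 3 (every decoder is at chance).** *Let $\ell\ge2$ be even and let $U=(u_1,u_2,u_3)$ be uniformly random. There are a task $g$ and a constant $c>0$ such that $\|f-c\langle u_1,\cdot\rangle\|_{L^2(\mu)}\to0$ in both of the following ranges.*

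1. *For $1<\kappa<3/2$, the decoder $\operatorname{sign}\langle x_{\max},x\rangle$ succeeds with probability tending to $1$.*
2. *For $\ell-\frac12<\kappa<\ell$, every decoder succeeds with probability tending to $1/2$.*

The two checkpoints compute asymptotically the same linear function on natural images. **Further training takes the visualization from fully informative to useless without changing the behavior it is meant to explain.**

## 4 Constructive perspective: How much optimization is safe?

A common remedy is to keep visualizations natural. We give the method a perfect prior: it draws $N$ fresh natural images $X_1,\dots,X_N$ and returns the most activating one, $X$. The strength of the optimization is measured by $\log N$.

**Theorem 3.** *In the setting of Section 3, let $k<\kappa<k'$, where $k$ and $k'$ are consecutive admissible degrees. Put*

$$\rho_*=\frac{2(k'-\kappa)}{k'-k}.$$

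*Let $N=\lceil\exp(d^\rho)\rceil$ with $0<\rho<1$ and $\rho\neq\rho_*$. Then $U^\top X/\sqrt{2d^\rho}$ approaches the set of maximizers of $H_\ell$ on the unit ball, where*

$$\ell=k\ \text{ if }\rho<\rho_*,\qquad\qquad \ell=k'\ \text{ if }\rho>\rho_* .$$

*If $\rho<\rho_*$ and $H_k$ takes a positive value, then also $p_\kappa(U^\top X)/\max_ip_\kappa(U^\top X_i)\to1$.*

The last statement is a reliability guarantee. Below the threshold, the selected image asymptotically maximizes, among the candidates, the function that the network computes on typical images.

For the halfspace with $2<\kappa<3$, we get $\rho_*=3-\kappa$. With probability tending to one, the selected image has the correct class below this threshold and the wrong class above it. **A perfect prior is not enough: the amount of optimization must also be limited.**

## 5 Conclusion

We asked whether training protects feature visualizations from the known worst cases. In the models studied here it does not.

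1. **Generic perspective:** Convergence of the test loss gives no reason to expect convergence of a visualization, even with weight decay.
2. **Average-case perspective:** A visualization may display what the network is about to learn. Comparing visualizations across checkpoints with the same test behavior is therefore a useful check.
3. **Constructive perspective:** A higher activation can mean a less faithful image, and guarantees become possible when the search is limited.

# Appendix

## A Literature

**Deceiving visualizations.** Geirhos et al. (2024), Nanfack et al. (2023) and Bareeva et al. (2024) alter a model in order to change its visualizations or its top examples. The theory of Geirhos et al. includes risk minimizers, but these are exact population minimizers for a distribution chosen to match a hand-built function.

**Trained networks away from typical data.** The subspace results of Melamed et al. (2023) and Rabinovich and Weiss (2026) concern adversarial perturbations. Xu et al. (2021) describe extrapolation along rays leaving the data.

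The results closest to Theorem 2 are those of Ghorbani et al. (2021) and Ghosh et al. (2022). They describe kernel predictors in $L^2$, which does not locate a maximizer. Zhu et al. (2026) show that input gradients of a kernel predictor, averaged over the data, recover the directions of its learned components. Theorem 2(b) shows that extreme activations can follow a different component. The effect is a high-dimensional relative of Runge's phenomenon. Theorem 3 is related to the overoptimization of reward models measured by Gao et al. (2023).

**Techniques.** The category argument for Theorem 1 follows the theory of universal Taylor series and universal families (Nestoridis, 1996; Grosse-Erdmann, 1999), and Freedman's (1965) theorem on generic Bayesian inconsistency. The decomposition at the start of Lemma 5 is standard for kernel SGD (see Dieuleveut and Bach, 2016). Lemma 6 adapts the perturbation arguments of Allen-Zhu et al. (2019) and Arora et al. (2019).

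## B Proofs and theory details

### B.1 Proofs for Section 2

#### B.1.1 Helper lemmas

**Lemma 1.** *Let $f^\circ$ be a network and $R,\varepsilon>0$. There is $\delta>0$ such that every network, of any widths, with $\|\theta\|\le R$ and $\|f_\theta-f^\circ\|_{L^2(P)}\le\delta$ satisfies $\|f_\theta-f^\circ\|_{C^1(I)}\le\varepsilon$.*

*Proof.* Enlarge $R$ so that $R\ge1$ and $R$ bounds the parameter norm of $f^\circ$. Since $|\sigma(t)|\le C|t|$, all preactivation vectors at inputs in $I$ have Euclidean norm at most some $A$, independent of the widths.

For some $b\in(0,1)$, $\sigma$ is holomorphic near the rectangle $[-A-1,A+1]+i[-b,b]$. It is $C'$-Lipschitz on this rectangle for some $C'\ge1$. Move an input by a complex vector of length less than $a$. By induction over layers, the preactivations in layer $l$ move by at most $(C'R)^la$ in Euclidean norm. If $a$ is small, every coordinate therefore stays in the rectangle. Hence all networks with $\|\theta\|\le R$ are holomorphic and uniformly bounded on one convex neighborhood of $I$ in $\mathbb C^d$.

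Suppose the lemma fails along a sequence with $\delta\to0$. By Montel's theorem a subsequence converges locally uniformly, together with its derivatives, to a holomorphic function. This limit equals $f^\circ$ $P$-almost everywhere, hence on $M$. A real analytic function on a connected open set that vanishes on a set of positive volume is zero. So the subsequence converges to $f^\circ$ in $C^1(I)$, a contradiction. ∎

**Lemma 2.** *Networks are dense in $C^\infty(I;\mathbb R^q)$.*

*Proof.* Polynomials are dense. For smooth non-polynomial $\sigma$, networks with one hidden layer approximate any smooth function, with any finite number of derivatives, uniformly on compact sets (Pinkus, 1999, Theorem 4.1). To add a layer, pick $t_0$ with $\sigma'(t_0)\ne0$ and compose each output with $t\mapsto(\sigma(t_0+\delta t)-\sigma(t_0))/(\delta\sigma'(t_0))$. As $\delta\to0$, this map tends to the identity in $C^\infty$ on compact sets. ∎

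#### B.1.2 Proof of Proposition 1

Since $J_n(0)=q\log2$, we have $\|\theta_n\|\le R_n:=C\omega_n^{-1/2}$ with probability tending to one. On this ball, the loss is bounded by $CR_n^{L+1}$ and is $CR_n^{L+1}$-Lipschitz in $x$, whatever the widths.

Partition $I$ into $j^d$ equal cubes, where $j=\lceil n^{1/(d+2)}\rceil$. Consider the empirical and true distributions of the pair (cube, label). By Cauchy–Schwarz, their expected $\ell^1$ distance is at most $(2^qj^d/n)^{1/2}$. So, uniformly on the ball, training and test losses differ by

$$O_{\mathbb P}\big(\omega_n^{-(L+1)/2}\,n^{-1/(d+2)}\big)=o_{\mathbb P}(\omega_n).$$

Let $\mathcal E\ge0$ denote test loss minus Bayes loss. Any fixed network $\theta^\circ$ eventually fits in the architecture after padding with zeros. Therefore

$$\mathcal E(\theta_n)+\omega_n\|\theta_n\|^2\le\mathcal E(\theta^\circ)+\omega_n(\|\theta^\circ\|^2+1)+o_{\mathbb P}(\omega_n).$$

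By Lemma 2, $\mathcal E(\theta^\circ)$ can be made arbitrarily small, so $\mathcal E(\theta_n)\to0$.

If $\tau$ agrees with a network on $M$, we can take $\mathcal E(\theta^\circ)=0$, which gives $\|\theta_n\|=O_{\mathbb P}(1)$. The outputs are then uniformly bounded in probability. Cross-entropy is strongly convex on bounded sets of logits, so $\|f_n-\tau\|_{L^2(P)}\to0$. ∎

#### B.1.3 Proof of Theorem 1

Put $I_j=\{x\in I:\operatorname{dist}(x,M)\ge1/j\}$ and $\|F\|_j=\sup_I|F|+\sup_{I_j}|\nabla F|$, with an empty supremum equal to zero. Let $h$ be a polynomial map with rational coefficients, and let $E_n(h,j)$ be the event $\|f_n-h\|_j<2/j$. For integers $j,n_0\ge1$ define

$$O(h,j,n_0)=\Big\{\tau:\sup_M|\tau-h|>\tfrac1j\Big\}\ \cup\ \Big\{\tau:\mathbb P_\tau\big(E_n(h,j)\big)>1-\tfrac1{n_0}\text{ for some }n\ge n_0\Big\}.$$

*These sets are open.* If two tasks differ by at most $\delta$ on $M$, their samples of size $n$ can be coupled to agree with probability at least $1-nq\delta$. So $\mathbb P_\tau(E_n(h,j))$ is continuous in $\tau$, for any learner.

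*These sets are dense.* It suffices to approximate a polynomial $\tau$, and we may assume $\sup_M|\tau-h|\le1/j$. Choose a smooth cutoff $0\le\chi\le1$ that equals $1$ on $M$. Take its support so close to $M$ that it avoids $I_j$ and that $\chi|\tau-h|\le3/(2j)$.

The function $F_0=h+\chi(\tau-h)$ equals $\tau$ on $M$, and $\|F_0-h\|_j\le3/(2j)$. By Lemma 2 there are networks $f^\circ$ arbitrarily close to $F_0$ in $C^\infty$, so we may require $\|f^\circ-h\|_j<2/j$. The task

$$\tau'=\tau+f^\circ-F_0$$

is arbitrarily close to $\tau$ and equals $f^\circ$ on $M$. Under $\tau'$, soundness and Lemma 1 give $f_n\to f^\circ$ in $C^1(I)$ in probability. Thus $\mathbb P_{\tau'}(E_n(h,j))\to1$, and $\tau'\in O(h,j,n_0)$.

*Conclusion.* The space $C^s(I;\mathbb R^q)$ is completely metrizable. By Baire's theorem, the intersection of these countably many sets is a dense $G_\delta$. Let $\tau$ belong to it.

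Whenever $\sup_M|\tau-h|\le1/j$, we have $\limsup_n\mathbb P_\tau(E_n(h,j))=1$. By the reverse Fatou lemma, $E_n(h,j)$ occurs infinitely often almost surely. This holds simultaneously for all such pairs $(h,j)$.

Given $F$ and $j$, choose $h$ with $\sup_I|F-h|\le1/j$. If $F$ is $C^1$ outside $M$, mollification and polynomial approximation allow $\|F-h\|_j\le1/j$. Infinitely many $f_n$ are then within $3/j$ of $F$ in the corresponding norm. Let $j\to\infty$. ∎

### B.2 Helper lemmas for Sections 3 and 4

Constants may depend on $L,r,g,\beta,\kappa,\rho$, and $d$ is large. A quantity is *negligible* if it is $O(d^{-A})$ for every $A$. For $x\sim\mu$, the vector $z=U^\top x$ has density

$$C_d\,(1-\|z\|^2/d)_+^{(d-r-2)/2},\qquad C_d\to(2\pi)^{-r/2}. \tag{1}$$

This converges pointwise to the Gaussian density and is at most $Ce^{-\|z\|^2/4}$.

**Spherical harmonics.** We use the following standard facts (Atkinson and Han, 2012, Chapter 2). The harmonics of degree $k$ have parity $(-1)^k$. Their dimension $d_k$ is nondecreasing in $k$, and $d_k\sim d^k/k!$ for fixed $k$. The projection $P_k$ onto them has kernel $d_kQ_k(\langle x,x'\rangle/d)$, whose squared $L^2$ norm in $x'$ is $d_k$.

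Laplace's formula states that $Q_k(s)=\mathbb E(s+i\sqrt{1-s^2}\,\zeta)^k$, where $\zeta$ is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$. The base has modulus at most one, so

$$|Q_k(s)|\le\min\{1,\ |s|+2/\sqrt d\}\qquad(k\ge1). \tag{2}$$

If $s$ is a coordinate of a uniform unit vector in $\mathbb R^d$ and $p$ is a polynomial, Rodrigues' formula gives

$$\mathbb E[p(s)Q_k(s)]=\frac{\mathbb E[p^{(k)}(s)(1-s^2)^k]}{(d-1)(d+1)\cdots(d+2k-3)}. \tag{3}$$

**The tangent kernel.** Let $A_0(s)=\frac12+\frac1\pi\arcsin s$ and $A_1(s)=\frac1\pi+\int_0^sA_0$. Put $\Sigma_0(s)=s$ and $\Sigma_{l+1}=A_1\circ\Sigma_l$, and define

$$\Theta=\sum_{l=0}^L\Sigma_l\prod_{j=l}^{L-1}A_0\circ\Sigma_j,\qquad K(x,x')=\Theta(\langle x,x'\rangle/d),\qquad\Lambda=\Theta(1)=L+1 .$$

The function $\Theta$ is $\frac12$-Hölder on $[-1,1]$. Theorem 3.1 of Arora et al. (2019) states that, for fixed $x,x'$ and $m\ge C_L\varepsilon^{-4}\log(L/\delta)$,

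$$\mathbb P\big(|\langle\nabla_\theta\psi_{\theta_0}(x),\nabla_\theta\psi_{\theta_0}(x')\rangle-K(x,x')|>\Lambda\varepsilon\big)\le\delta. \tag{4}$$

Let $T$ be the integral operator of $K$ on $L^2(\mu)$. Its eigenvalue in degree $k$ is $\lambda_k=\mathbb E[\Theta(s)Q_k(s)]\ge0$. We have $\Theta=\sum_k\lambda_kd_kQ_k$ and $\sum_k\lambda_kd_k=\Lambda$.

**Lemma 3.** *For every fixed $k$, $\lambda_k\asymp d^{-k}$.*

*Proof.* The Taylor coefficients of $A_0$ and $A_1$ are nonnegative. Those of $A_1$ are positive in degree $1$ and in all even degrees, including $0$. Hence all coefficients of $A_1\circ A_1$ are positive. Coefficientwise, $\Sigma_{l+1}\ge\Sigma_l/2$ and $\Theta\ge\Sigma_L$. So $\Theta=\sum_ja_js^j$ with all $a_j>0$ and $\sum_j a_j=\Lambda$.

Since $\binom jk|s|^{j-k}(1-|s|)^k\le1$, we may apply (3) term by term, and $|\Theta^{(k)}(s)|(1-s^2)^k\le2^kk!\,\Lambda$. As $s\to0$ in probability, $d^k\lambda_k\to k!\,a_k>0$. ∎

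**Kernel SGD.** Define $\varphi_0=0$ and

$$\varphi_t=\varphi_{t-1}+\eta\,e_t\,K(x_t,\cdot),\qquad e_t=y_t-\varphi_{t-1}(x_t).$$

Since $\eta\Lambda\le1$, the map $\varphi\mapsto\varphi-\eta\varphi(x)K(x,\cdot)$ does not increase the norm of the reproducing kernel Hilbert space $\mathcal H$ of $K$. So for any sequence of labels bounded by $A$ and any $t\le n$,

$$\|\varphi_t\|_{\mathcal H}\le\sqrt\Lambda\,Ad^\kappa,\qquad\|\varphi_t\|_\infty\le\Lambda Ad^\kappa. \tag{5}$$

Put $f^*=g(U^\top\cdot)$. Taking expectations in the recursion gives

$$\bar\varphi_t:=\mathbb E\varphi_t=\sum_k\alpha_k(t)P_kf^*,\qquad\alpha_k(t)=1-(1-\eta\lambda_k)^t .$$

By Lemma 3, for fixed $k$,

$$\alpha_k(n)\asymp\min\{1,\eta n\lambda_k\}\asymp d^{-(k-\kappa)_+}. \tag{6}$$

Fix an integer $D>2\kappa+2$.

**Lemma 4.** *We have $P_kf^*(x)=g_{k,d}(U^\top x)$, where $g_{k,d}$ is a polynomial of degree at most $k$ whose coefficients converge to those of $g_k$. It vanishes if $k$ is not admissible. Moreover,*

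$$\sup_{t\le n,\ x\in\mathbb S}\Big|\bar\varphi_t(x)-\sum_{k\le D}\alpha_k(t)\,g_{k,d}(U^\top x)\Big|\to0 .$$

*Proof.* Given $z=U^\top x$, the remaining coordinates are uniform on a sphere of radius $(d-\|z\|^2)^{1/2}$. Their monomials of odd degree have mean zero. So the conditional mean of a polynomial of degree at most $k$ is a polynomial of degree at most $k$ in $z$.

Consequently $(P_0+\dots+P_k)f^*$ is the projection of $g$ onto such polynomials under the density (1). The Gram matrix of the monomials and their inner products with $g$ converge to their Gaussian values by dominated convergence. The limiting Gram matrix is invertible, so the projections converge coefficientwise. Taking differences proves the first claim. The second follows from parity.

For the tail, use $|P_kf^*(x)|\le\sqrt{d_k}\,\|P_kf^*\|_2$, $\alpha_k(t)\le d^\kappa\lambda_k$ and $\lambda_k\le\Lambda/d_k$. By Cauchy–Schwarz,

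$$\Big|\sum_{k>D}\alpha_k(t)P_kf^*(x)\Big|\le d^\kappa\Big(\sum_{k>D}\lambda_k^2d_k\Big)^{1/2}\le\Lambda\,d^\kappa d_{D+1}^{-1/2}\to0 .\qquad∎$$

The next lemma controls the SGD noise far enough into the tail to cover the whole sphere.

**Lemma 5.** *There is an event $\mathcal G$, determined by the training sample, with $\mathbb P(\mathcal G)\to1$ and the following property. For all $x\in\mathbb S$ and all $w\in[\log^2d,\ d\log^2d]$,*

$$\mathbb P\big(\mathcal G\text{ and }|\varphi_n(x)-\bar\varphi_n(x)|>d^{-\beta/3}\sqrt w\big)\le2e^{-w}.$$

*Proof.* **Step 1: a martingale.** Let $K_j$ be the kernel of $(\mathrm{Id}-\eta T)^jT$. Then $|K_j|\le\Lambda$, and

$$\sum_{j\ge0}\|K_j(\cdot,x)\|_2^2=\sum_kd_k\lambda_k^2\sum_{j\ge0}(1-\eta\lambda_k)^{2j}\le\Lambda/\eta. \tag{7}$$

Let $\mathbb E_i$ denote expectation given the first $i-1$ examples. Since $\mathbb E_i[e_iK(x_i,\cdot)]=T(f^*-\varphi_{i-1})$, unrolling the recursion gives

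$$\varphi_t(x)-\bar\varphi_t(x)=\eta\sum_{i\le t}\Big(e_iK_{t-i}(x_i,x)-\mathbb E_i\big[e_iK_{t-i}(x_i,x)\big]\Big). \tag{8}$$

Put $B=(\log d)^{D+1}$, and let $\tilde e_i$ be $e_i$ clipped to $[-B,B]$. Let $S_t(x)$ be the right side of (8) with $\tilde e_i$ in place of $e_i$. Split $K_j=K_j^0+K_j^+$ into degree zero and the remaining degrees. Split $S_t=S_t^0+S_t^+$ accordingly.

The term $S_t^0$ does not depend on $x$. By (7), the squared bounds on its increments sum to at most $4B^2\eta\Lambda$. By Azuma's inequality, $\mathbb P(|S_t^0|>d^{-\beta/3})$ is negligible.

**Step 2: the nonconstant part.** Fix $t\le n$ and $x$. Put

$$V_i=\tilde e_iK^+_{t-i}(x_i,x)/B,\qquad\nu=\sqrt{\eta w},\qquad Y_i=|\langle x_i,x\rangle|/\sqrt d .$$

We have $|V_i|\le\Lambda$. By (2),

$$\nu|V_i|\le\Lambda\,d^{-\beta/2}(\log d)(Y_i+2).$$

So $e^{\nu|V_i|}\le2$ when $Y_i\le\log d$, and $e^{\nu|V_i|}\le e^{Y_i+2}$ always. By (1) with $r=1$, $\mathbb E[e^{Y_i}\mathbf 1_{Y_i>\log d}]$ is negligible. Therefore

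$$\mathbb E_i\big[V_i^2e^{\nu|V_i|}\big]\le2\|K_{t-i}(\cdot,x)\|_2^2+1/n .$$

The inequality $e^v\le1+v+v^2e^{|v|}/2$ gives

$$\mathbb E_i\,e^{\pm\nu(V_i-\mathbb E_iV_i)}\le\exp\big(\nu^2\|K_{t-i}(\cdot,x)\|_2^2+\nu^2/n\big).$$

Iterating over $i$ and using (7), we get $\mathbb E\exp(\pm\nu S_t^+(x)/(\eta B))\le e^{(\Lambda+1)w}$. By Markov's inequality,

$$\mathbb P\big(|S_t^+(x)|>(\Lambda+2)B\sqrt{\eta w}\big)\le2e^{-w}. \tag{9}$$

For large $d$, the threshold in (9) is at most $\frac12d^{-\beta/3}\sqrt w$.

**Step 3: removing the clipping.** Define

$$\mathcal B_t=\{x:|S_t(x)|>1\ \text{ or }\ |\bar\varphi_t(x)|>B-3\}.$$

Lemma 4 gives $|\bar\varphi_t(x)|\le C(1+\|U^\top x\|^D)$. Combine this with (1), Step 1, and (9) at $w=\log^2d$. It follows that $\mathbb E\mu(\mathcal B_t)\le\delta^2$ for all $t\le n$, with $\delta$ negligible.

Let $\mathcal G$ be the event that $|S_n^0|\le d^{-\beta/3}$ and that, for all $t<n$, both $\mu(\mathcal B_t)\le\delta$ and $x_{t+1}\notin\mathcal B_t$. The example $x_{t+1}$ is independent of $\mathcal B_t$. So Markov's inequality and a union bound give $\mathbb P(\mathcal G)\to1$.

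We claim that on $\mathcal G$, for all $t\le n$,

$$\|\varphi_t-\bar\varphi_t-S_t\|_\infty\le\Lambda d^\kappa(1+\Lambda d^\kappa)\,\delta. \tag{10}$$

The right side is negligible, and in particular at most $1$. The claim is trivial at $t=0$. Suppose it holds before time $t$. For $i\le t$ we then have $|\varphi_{i-1}|\le B-1$ outside $\mathcal B_{i-1}$. Hence $e_i=\tilde e_i$, and by (5), $\mathbb E_i|e_i-\tilde e_i|\le(1+\Lambda d^\kappa)\delta$. Substituting in (8) proves (10) at time $t$.

The lemma follows from (9), (10) and the bound on $S_n^0$. ∎

**Lemma 6.** *$\|f-\varphi_n\|_\infty\to0$ in probability.*

*Proof.* **Step 1: one input at initialization.** Define the backward vectors

$$v^L=(W^{L+1})^\top,\qquad b^l=\sqrt{2/m}\;\mathbf 1_{z^l>0}\odot v^l,\qquad v^{l-1}=(W^l)^\top b^l .$$

The gradient $\nabla_\theta\psi$ consists of the blocks $b^l(h^{l-1})^\top$ for $l\le L$, and $h^L$.

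Fix an input. With probability at least $1-\exp(-m^{1/9})$, every weight matrix has operator norm at most $3\sqrt m$, and for $1\le l\le L$:

1. $\frac12\le\|h^l\|\le2$, $\|v^l\|\le C\sqrt m$ and $\|b^l\|\le C$;
2. $\|z^l\|_\infty\le m^{1/16}$, and at most $2m^{3/4}$ coordinates satisfy $|z_i^l|\le m^{-1/4}$;
3. $\|v^l\|_\infty\le Cm^{1/16}$.

The operator norm bounds are standard, and they imply the bounds on $\|v^l\|$ and $\|b^l\|$. Given $h^{l-1}$, the coordinates of $z^l$ are independent $N(0,\|h^{l-1}\|^2)$. Gaussian and binomial tail bounds then give the rest of items 1 and 2.

Item 3 is immediate for $l=L$. For $l<L$, condition on $z^{l+1}$ and on all layers other than $W^{l+1}$. This fixes $h^l$ and $b^{l+1}$. The vector $v^l$ is then Gaussian, with mean $h^l\langle z^{l+1},b^{l+1}\rangle/\|h^l\|^2$ and coordinate variances at most $\|b^{l+1}\|^2$. The preceding bounds show that each coordinate of the mean is at most $Cm^{1/16}$ in absolute value. A Gaussian tail bound gives item 3.

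**Step 2: perturbation.** Move $h^0$ by at most $m^{-1/2}$ and $\theta_0$ by at most $m^{1/8}$, and write $\Delta$ for the resulting changes. Forward induction gives $\|\Delta z^l\|\le Cm^{1/8}$ and $\|\Delta h^l\|\le Cm^{-3/8}$.

A coordinate can change its activation only if $|z_i^l|\le m^{-1/4}$ or $|\Delta z_i^l|\ge m^{-1/4}$. So at most $Cm^{3/4}$ coordinates change. By item 3,

$$\|\Delta b^l\|\le Cm^{-1/16}+Cm^{-1/2}\|\Delta v^l\|,\qquad\|\Delta v^{l-1}\|\le Cm^{1/8}+C\sqrt m\,\|\Delta b^l\| .$$

Starting from $\|\Delta v^L\|\le m^{1/8}$, backward induction shows that the gradient changes by at most $Cm^{-1/16}$.

Take an $m^{-1/2}$-net of the unit sphere with at most $(3\sqrt m)^d$ points. Apply Step 1 at every point of the net. Apply (4) at every pair, with $\varepsilon=m^{-1/16}$ and $\delta=\exp(-m^{1/9})$. Since $d\log m=o(m^{1/9})$, with probability tending to one we have

$$|\langle\nabla_\theta\psi_\theta(x),\nabla_\theta\psi_{\theta'}(x')\rangle-K(x,x')|\le\epsilon:=Cm^{-1/16} \tag{11}$$

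for all $x,x'\in\mathbb S$ and all $\theta,\theta'$ within $m^{1/8}$ of $\theta_0$.

**Step 3: the trajectory.** Put

$$\hat e_i=y_i-f_{\theta_{i-1}}(x_i),\qquad G_t=\eta\sum_{i\le t}\hat e_iK(x_i,\cdot),\qquad Z_t=f_{\theta_t}-G_t .$$

Then $G_t$ is kernel SGD with the labels $y_i-Z_{i-1}(x_i)$.

Suppose that before time $t$ the iterates lie in the ball of (11) and $\|Z_i\|_\infty\le1$. By (5), $|\hat e_i|\le Cd^\kappa$ for $i\le t$. Hence $\|\theta_t-\theta_0\|\le Cd^{2\kappa}\le m^{1/8}$.

Now integrate the gradient along each segment $[\theta_{i-1},\theta_i]$. This is valid because $(\mathrm{ReLU}\circ z)'=\mathbf 1_{z>0}z'$ almost everywhere for absolutely continuous $z$. By (11),

$$\|Z_t\|_\infty\le\epsilon\,\eta\sum_{i\le t}|\hat e_i|\le C\epsilon\,d^{2\kappa}\le1 .$$

This closes the induction. Kernel SGD is linear in the labels, so (5) gives $\|G_n-\varphi_n\|_\infty\le C\epsilon\,d^{3\kappa}$. Both errors tend to zero because $m\ge d^{50\kappa}$. ∎

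### B.3 Proofs for Sections 3 and 4

One estimate serves both theorems. Let $0<\rho\le1$ and $a\asymp d^{\rho/2}$, and put

$$\gamma_k=k\rho/2-(k-\kappa)_+ .$$

This is increasing for $k\le\kappa$ and decreasing for $k\ge\kappa$. Suppose that $\ell$ is its unique admissible maximizer. Then $\ell\le D$.

Set $c=\alpha_\ell(n)a^\ell$. By (6), $\alpha_k(n)a^k\asymp d^{\gamma_k}$. Since $\gamma_\ell\ge\gamma_1=\rho/2$, we have $c\ge a/C$. Lemma 4 gives $a^{-k}g_{k,d}(a\xi)\to H_k(\xi)$ uniformly for $\|\xi\|\le2$. Therefore

$$\sup_{x:\ \|U^\top x\|\le2a}\big|\bar\varphi_n(x)/c-H_\ell(U^\top x/a)\big|\to0. \tag{12}$$

#### B.3.1 Proof of Theorem 2

By Lemma 6 we may replace $f$ by $\varphi_n$.

(a) Lemma 5 with $w=\log^2d$, together with (5), gives

$$\mathbb E\big[\mathbf 1_{\mathcal G}\|\varphi_n-\bar\varphi_n\|_2^2\big]\le d^{-2\beta/3}\log^2d+Cd^{2\kappa}e^{-\log^2d}\to0 .$$

By Lemma 3, $\alpha_k(n)\to1$ for $k<\kappa$ and $\alpha_k(n)\to0$ for $k>\kappa$. Lemma 4 and the bounded moments of (1) finish the proof.

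(b) Take $\rho=1$ and $a=\sqrt d$. Then $\gamma_k=(\kappa-|\kappa-k|)/2$, so its maximizer is the admissible degree nearest to $\kappa$. By (12), it remains to show that $\|\varphi_n-\bar\varphi_n\|_\infty=o(\sqrt d)$ in probability.

By (5) and the Hölder continuity of $\Theta$, both functions change by at most $Cd^\kappa(\|x-x'\|/\sqrt d)^{1/2}$ between $x$ and $x'$. Take a net of $\mathbb S$ with mesh $d^{-2\kappa-2}\sqrt d$ and at most $\exp(Cd\log d)$ points. Lemma 5 with $w=d\log^2d$ and a union bound give, with probability tending to one,

$$\|\varphi_n-\bar\varphi_n\|_\infty\le d^{1/2-\beta/3}\log d+C/d .\qquad∎$$

#### B.3.2 Proof of Corollary 1

Here $g=\operatorname{sign}$ is odd. For $Z\sim N(0,1)$, integration by parts gives

$$\mathbb E[\operatorname{sign}(Z)\,\mathrm{He}_{2j+1}(Z)]=\sqrt{2/\pi}\;\mathrm{He}_{2j}(0).$$

Hence

$$H_{2j+1}(\xi)=\sqrt{\frac2\pi}\;\frac{(-1)^j\,\xi^{2j+1}}{2^j\,j!\,(2j+1)} .$$

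On $[-1,1]$, its unique maximizer is $(-1)^j$ and its unique minimizer is $-(-1)^j$. For $2j<\kappa<2j+2$ the nearest odd degree is $2j+1$, so Theorem 2(b) locates both extremizers.

For $2<\kappa<3$, Theorem 2(a) gives $\|f-\sqrt{2/\pi}\,\langle u,\cdot\rangle\|_2\to0$. The density of $\langle u,x\rangle$ is uniformly bounded, so the accuracy tends to one. ∎

#### B.3.3 Proof of Corollary 2

For $Z\sim N(0,I_r)$, the generating function of the Hermite polynomials gives

$$\sum_kH_k(\xi)\,t^k=\mathbb E\big[g(Z)e^{t\langle\xi,Z\rangle-t^2/2}\big]=\mathbb E\,g(Z+t\xi)\qquad(t\in\mathbb R).$$

This power series converges everywhere, is not constant, and is bounded on $\mathbb R$. So it is not a polynomial. If its coefficients were eventually all nonnegative, or eventually all nonpositive, it would be unbounded as $t\to+\infty$.

Thus $H_k(\xi)$ takes each sign infinitely often. Every such $k$ is admissible. Apply Theorem 2(b) with $\kappa=k\ge2$. ∎

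#### B.3.4 Proof of Corollary 3

Hermite projection maps the bounded functions onto the polynomials of degree at most $\ell$, because no nonzero polynomial is orthogonal to all bounded functions. So there are $c>0$ and $g:\mathbb R^3\to[-1,1]$ with

$$\sum_{k\le\ell}g_k(z)=c\,\big(z_1+\mathrm{He}_\ell(z_2)-\mathrm{He}_\ell(z_3)\big).$$

The training procedure is rotation equivariant in law, so Theorem 2 applies to random $U$. Part (a) gives the stated behavior. In particular, $\operatorname{sign}f(x)=\operatorname{sign}\langle u_1,x\rangle$ with probability tending to one.

For $1<\kappa<3/2$, part (b) gives $\|x_{\max}/\sqrt d-u_1\|\to0$. This proves item 1.

For $\ell-\frac12<\kappa<\ell$, the limiting landscape is $c(\xi_2^\ell-\xi_3^\ell)$. So $x_{\max}/\sqrt d$ approaches $\{\pm u_2\}$ and $x_{\min}/\sqrt d$ approaches $\{\pm u_3\}$. Let $R_\Phi$ be the orthogonal map that fixes the span of these two images and negates its complement. Then $\|R_\Phi u_1+u_1\|\to0$.

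We claim that $(R_\Phi u_1,\Phi)$ has the same law as $(u_1,\Phi)$. Let $O$ be an independent Haar orthogonal matrix, acting on $\Phi$ through its two images. By equivariance, $(Ou_1,O\Phi)$ has the law of $(u_1,\Phi)$. Given $(u_1,\Phi)$, the matrix $OR_\Phi$ is also Haar. Hence

$$(OR_\Phi u_1,\ O\Phi)=(R_{O\Phi}\,Ou_1,\ O\Phi)$$

has the law of $(u_1,\Phi)$. The right side has the law of $(R_\Phi u_1,\Phi)$, which proves the claim.

A decoder is therefore equally likely to agree with $\operatorname{sign}\langle u_1,x\rangle$ and with $\operatorname{sign}\langle R_\Phi u_1,x\rangle$. These two signs are opposite with probability tending to one. So its success probability tends to $1/2$, uniformly over decoders. ∎

#### B.3.5 Proof of Theorem 3

The admissible maximizer of $\gamma$ is $k$ or $k'$, and

$$\gamma_{k'}-\gamma_k=(k'-k)(\rho-\rho_*)/2 .$$

This identifies $\ell$. Put $a=\sqrt{2d^\rho}$ and $\xi_i=U^\top X_i/a$.

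We first show that the set $\{\xi_1,\dots,\xi_N\}$ converges to the closed unit ball in Hausdorff distance. By (1),

$$\mathbb P(\|\xi_i\|>1+\varepsilon)\le\exp\big(-((1+\varepsilon)^2-o(1))\,d^\rho\big)=o(1/N).$$

For $\|z\|\le a$, the density (1) equals $\exp(-\|z\|^2/2+o(d^\rho))$, because $\rho<1$. So any fixed closed ball of positive radius inside the open unit ball has probability much larger than $1/N$. It therefore contains some $\xi_i$ with probability tending to one. A finite cover gives the Hausdorff convergence.

The candidates are independent of training. Apply Lemma 5 with $w=a^2$, take a union bound over the $N$ candidates, and use Lemma 6. With probability tending to one,

$$\max_i|f(X_i)-\bar\varphi_n(X_i)|\le d^{-\beta/3}a+1=o(c).$$

By (12), $\max_i|f(X_i)/c-H_\ell(\xi_i)|\to0$. Together with the Hausdorff convergence, this proves the first claim.

If $\rho<\rho_*$, then $p_\kappa(a\xi)/a^k\to H_k(\xi)$ uniformly on bounded sets. After division by $a^k$, both $p_\kappa(U^\top X)$ and $\max_ip_\kappa(U^\top X_i)$ tend to $\max_{\|\xi\|\le1}H_k(\xi)$. This maximum is positive, which proves the second claim. ∎

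## C Limitations

1. All results concern output units. These are the units used in the sanity check of Geirhos et al., because their intended meaning is known. We prove nothing about individual hidden units.
2. "Generic" in Theorem 1 refers to Baire category, not to a probability distribution on tasks. The theorem gives no bound on sample sizes and does not cover ReLU. Proposition 1 assumes near-global optimization and does not claim that this is efficient.
3. Theorems 2 and 3 use the lazy regime, spherical inputs and the square loss. The width is polynomial but very large. We do not claim the same thresholds, or the halfspace reversal, for networks that learn features.
4. In Corollaries 1 and 2, $\kappa$ is fixed before $d\to\infty$. They give any prescribed finite number of reversals in one run, once the dimension and width are large enough.
5. The corollaries concern global extremizers. Gradient ascent from noise may stop at a much lower local maximum, and we do not analyze its trajectory in the setting of Section 3.
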